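# The Exact Gain of Kernel Based Reconstruction from Asynchronous Samples in Generalized Graph Signal Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression for generalized graph signal processing (KRR-GGSP) reconstructs the time signals on all vertices of a graph jointly, from samples that need not be simultaneous. We ask by what factor it improves on treating each vertex alone. We answer this for the Gaussian time kernel on an interval, with many noise-free samples. Uniformly over all sampling schedules, the normalized posterior covariance approaches the one-step prediction error of an explicit stationary sequence. The sampling times of a vertex enter only through their number, mean and variance. Interleaving two grids gains nothing, well-separated schedules gain a geometric mean of conditional variances, and the attainable gains form the Slepian–Wolf region of the graph kernel. We also find the exact asymptotic error under uniform random sampling and locate the noise level below which these results persist.

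## I. Introduction

The sensors in a network seldom share a clock. Generalized graph signal processing (GGSP) accommodates this by attaching a function of continuous time to each vertex [2]. Building on kernel methods for graph signals [3], Jian, Tay and Eldar [1] reconstruct such a signal by kernel ridge regression (KRR) with the product of a graph kernel and a time kernel. In their experiments, which use a Gaussian time kernel on an interval, this method outperforms *isolated KRR*, in which each vertex uses only its own samples. Their error analysis concerns a vertex without samples and does not quantify this improvement.

The same comparison arises in geostatistics and multi-task learning. Synchronous noise-free samples give no improvement, a fact known as autokrigeability [4]. The paper [5] computes the limiting improvement for two variables with an exponential kernel on a particular pair of grids. Bounds for two tasks are given in [6]. An approximate learning curve in [7] predicts that, for the Gaussian kernel and fixed positive noise, the improvement disappears as the sample size grows. The recent work [8] bounds the improvement for finite designs in terms of distances between sampling points. For a single signal, Gaussian interpolation at arbitrary nodes is well understood: [9] gives an exact error formula, and [10] bounds the conditional variance through polynomial interpolation. For several signals, we know of no formula for the limiting noise-free improvement under the Gaussian kernel, and of none for any kernel that covers arbitrary schedules.

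In this paper, we derive such a formula. To see what it says, take two unit-variance vertices with correlation $0.8$ and $M$ noise-free samples each. Let $M\to\infty$, and consider the ratio of the mean-squared error (MSE) of KRR-GGSP to that of isolated KRR at vertex 1.

- If the vertices use perfectly interleaved grids, the ratio tends to $1$.
- If vertex 2 then takes one more sample, anywhere, the ratio tends to $0.36$.
- If the vertices instead sample in two fixed disjoint closed windows, the ratio tends to $0.6$.

These limits do not depend on the bandwidth or on the time at which the error is measured.

We make four contributions.

1. We determine the asymptotic posterior covariance for every positive definite graph kernel, uniformly over all schedules.
2. We characterize the schedules with no gain, and give a closed form for separated schedules.
3. We identify exactly which gains can be attained simultaneously at the different vertices.
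4. We compute the asymptotic MSE under the random sampling scheme of [1], and quantify the effect of noise.

Section II formulates the problem. Section III treats arbitrary schedules, and Section IV treats random schedules and noise. Section V concludes. The proofs are in the appendices.

*Notations.* Bold letters denote vectors, matrices and operators. We write $\zeta=e^{i\theta}$, and $L^2$ for the square-integrable functions on the unit circle with measure $d\theta/2\pi$. An integral without limits refers to this measure. The principal submatrix of $\mathbf K$ on a set $\mathcal U$ is $\mathbf K_{\mathcal U}$, with $\det\mathbf K_\emptyset=1$. The positive semi-definite order is $\preceq$.

## II. Problem Formulation

Let $\mathcal V=\{1,\dots,N\}$ be the vertex set and $\mathbf K=(K_{uv})$ a positive definite graph kernel. After shifting and rescaling time, a Gaussian kernel of any bandwidth on any compact interval becomes
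$$k_{\mathcal T}(s,t)=e^{-(s-t)^2/2},\qquad \mathcal T=[-a,a].$$
Both $\mathbf K$ and $a$ are fixed throughout. As in the Bayesian model of [1], $f$ is a centered Gaussian process with
$$\operatorname{cov}(f(u,s),f(v,t))=K_{uv}k_{\mathcal T}(s,t).$$

Vertex $v$ is sampled on a finite *schedule* $\mathcal S_v\subset\mathcal T$. Its size, mean and variance are
$$M_v=|\mathcal S_v|,\qquad m_v=\frac1{M_v}\sum_{s\in\mathcal S_v}s,\qquad \nu_v=\frac1{M_v}\sum_{s\in\mathcal S_v}(s-m_v)^2 .$$
Let $M_{\min}=\min_vM_v$, and let $\mathbf y$ collect all samples. Until Section IV-B the samples are noise-free. KRR-GGSP with zero ridge is then the posterior mean, and its MSE is $\operatorname{var}(f(v,t)\mid\mathbf y)$.

Let $P_v(t)$ be the conditional variance at $t$ of a scalar Gaussian process with kernel $k_{\mathcal T}$, given its values on $\mathcal S_v$. Isolated KRR has MSE $K_{vv}P_v(t)$. Our object of study is
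$$R_v(t)=\frac{\operatorname{var}(f(v,t)\mid\mathbf y)}{P_v(t)},\qquad t\in\mathcal T\setminus\mathcal S_v .$$
Using the graph thus multiplies the MSE by $R_v(t)/K_{vv}$.

For $v\notin\mathcal U$, define the conditional variances of the graph kernel
$$l(v\mid\mathcal U)=\frac{\det\mathbf K_{\mathcal U\cup\{v\}}}{\det\mathbf K_{\mathcal U}},\qquad l_v=l(v\mid\mathcal V\setminus\{v\}).$$
The quantity $l(v_0,d)$ of [1] is the case where $\mathcal U$ is the $d$-hop neighborhood of $v_0$. Revealing the other vertices entirely, or discarding their samples, shows that
$$l_v\le R_v(t)\le K_{vv}.\tag{1}$$
The problem is to locate $R_v$ in this interval as $M_{\min}\to\infty$.

## III. The Gain of KRR-GGSP

In this section, we reduce the problem to the prediction of a stationary sequence. We then solve it for separated schedules and describe the trade-off between vertices.

Associate with vertex $v$ a function of time and an all-pass filter:
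$$\omega_v(t)=\frac{e^{-(t-m_v)^2/2}}{\sqrt{M_v!}}\prod_{s\in\mathcal S_v}(t-s),\tag{2}$$
$$\Theta_v=\exp\Big(i\big(M_v\theta+2\sqrt{M_v}\,m_v\sin\theta+\nu_v\sin2\theta\big)\Big).\tag{3}$$
The phase is odd in $\theta$, so $\Theta_v$ has real Fourier coefficients. Let $\mathbf x(n)\in\mathbb R^N$, $n\in\mathbb Z$, be the centered stationary Gaussian sequence with
$$\mathbb E[x_u(n)x_v(n')]=K_{uv}\langle\zeta^n\Theta_u,\zeta^{n'}\Theta_v\rangle .$$
It is white noise of covariance $\mathbf K$, with each coordinate passed through its own all-pass filter. Its one-step prediction error is
$$\boldsymbol\Sigma=\operatorname{cov}\big(\mathbf x(0)\mid\mathbf x(n),\,n<0\big).$$

**Theorem 1.** *As $M_{\min}\to\infty$, we have $P_v(t)=(1+o(1))\,\omega_v(t)^2$ and*
$$\operatorname{cov}\big(f(u,s),f(v,t)\mid\mathbf y\big)=\omega_u(s)\,\omega_v(t)\,\big(\Sigma_{uv}+o(1)\big).\tag{4}$$
*The $o(1)$ terms are uniform over all schedules and all $s,t\in\mathcal T$. In particular, $R_v(t)=\Sigma_{vv}+o(1)$.*

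*Proof.* See Appendix C. ∎

No spacing or space-filling condition is needed, and the sizes $M_v$ need not be comparable. Since the asymptotic gain does not depend on $t$, we often write $R_v$ for $R_v(t)$.

### A. Schedules with No Gain

Asymptotically, autokrigeability extends well beyond identical schedules. Call $\mathbf K$ irreducible if its nonzero off-diagonal entries form a connected graph.

**Corollary 1.** *Let $\mathbf K$ be irreducible and $M_{\min}\to\infty$. Then $R_v\to K_{vv}$ for every $v$ if and only if, for all $v$ and $w$, eventually $M_w=M_v$, and*
$$\sqrt{M_v}\,(m_w-m_v)\to0,\qquad \nu_w-\nu_v\to0.$$

*Proof.* See Appendix D. ∎

**Example 1.** Take two unit-variance vertices with correlation $\varrho\neq0$. Interleaved grids of $M$ points have equal variances, and their means differ by $O(1/M)$. Hence $R_1,R_2\to1$.

Now add any one point to $\mathcal S_2$. Then $\Theta_2/\Theta_1\to\zeta$ uniformly. In the limit, $x_1(n)$ is correlated only with $x_2(n-1)$. Hence $R_1\to1-\varrho^2$, the lower end of (1), while $R_2\to1$.

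### B. Separated Schedules

Measure the separation of two schedules by
$$\Delta_{vw}=|M_w-M_v|+\big|\sqrt{M_w}\,m_w-\sqrt{M_v}\,m_v\big|,$$
and define
$$\eta_w(\theta)=M_w+2\sqrt{M_w}\,m_w\cos\theta,\qquad \mathcal O_v(\theta)=\{w:\eta_w(\theta)>\eta_v(\theta)\}.$$

**Theorem 2.** *Fix $v$. Uniformly as $M_{\min}\to\infty$ and $\min_{w\ne v}\Delta_{vw}\to\infty$,*
$$\log R_v=\frac1\pi\int_0^\pi\log l\big(v\mid\mathcal O_v(\theta)\big)\,d\theta+o(1).\tag{5}$$

*Proof.* See Appendix D. ∎

To interpret (5), draw for each $w$ the disc in $\mathbb C$ with center $m_w$ and radius $\sqrt{M_w}$. Such discs are familiar from sampling with multiplicities in the Fock space [11]. To leading order, $\mathcal O_v(\theta)$ lists the discs that reach farther than the disc of $v$ in direction $\theta$. Vertex $v$ behaves as if it knew those vertices exactly, and the directions are combined by a geometric mean.

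**Example 2.** Suppose all sizes equal $M$, the means are ordered as $m_1<\dots<m_N$, and their gaps are much larger than $M^{-1/2}$. Then
$$R_v\to\sqrt{\,l(v\mid\{1,\dots,v-1\})\;l(v\mid\{v+1,\dots,N\})\,}.$$
Only the order of the mean sampling times matters. For two unit-variance vertices, the limit is $\sqrt{1-\varrho^2}$ at both.

### C. The Attainable Gains

In Example 1, one vertex reaches the lower end of (1) and the other gains nothing. This reflects a general constraint. Call $\mathbf r\in\mathbb R^N$ *attainable* if some sequence of schedules with $M_{\min}\to\infty$ has $\limsup\log R_v\le r_v$ for every $v$.

**Theorem 3.** *For all schedules, $\det\boldsymbol\Sigma=\det\mathbf K$. A vector $\mathbf r$ is attainable if and only if*
$$\sum_{v\in\mathcal U}r_v\ \ge\ \log\frac{\det\mathbf K}{\det\mathbf K_{\mathcal V\setminus\mathcal U}}\qquad\text{for all }\mathcal U\subset\mathcal V.\tag{6}$$
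*Every attainable vector is attained by schedules with $M_u/M_v\to1$ for all $u,v$.*

*Proof.* See Appendix E. ∎

Up to normalization, the right side of (6) is the conditional entropy of the coordinates $\mathcal U$ of an $\mathcal N(0,\mathbf K)$ vector given the others. Thus (6) is the system of inequalities of Slepian and Wolf [12], although the problem involves no coding.

## IV. Conditional MSE under Random Sampling and Noise

### A. Uniform Sampling

Suppose each vertex independently draws $M_0$ i.i.d. uniform times from $\mathcal T$. Fix $t_0\in\mathcal T$, and write $\mathbf f(t_0)=(f(v,t_0))_{v\in\mathcal V}$. Define
$$\tilde m=-\frac{2a^2t_0}{3t_0^2+a^2},\qquad \varepsilon(M_0)=e^{-(t_0-\tilde m)^2}\,\frac{(t_0^2+a^2/3)^{M_0}}{M_0!}.$$

**Theorem 4.** *Let $M_0\to\infty$.*

*(i) The vector $(R_v(t_0))_v$ converges in distribution to the diagonal of the matrix $\boldsymbol\Sigma$ built from the filters $e^{2iZ_v\sin\theta}$, where the $Z_v$ are i.i.d. $\mathcal N(0,a^2/3)$.*

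*(ii) We have $\mathbb E P_v(t_0)=(1+o(1))\varepsilon(M_0)$. If $t_0\ne0$, then*
$$\mathbb E\operatorname{cov}(\mathbf f(t_0)\mid\mathbf y)=\varepsilon(M_0)\Big(\operatorname{diag}\big(\sqrt{K_{vv}\,l_v}\big)_{v\in\mathcal V}+o(1)\Big),\tag{7}$$
*where the expectations are over the schedules.*

*Proof.* See Appendix F. ∎

The averaged error therefore sits at the geometric mean of the two bounds in (1). If all vertices instead share one random schedule, the matrix in (7) is replaced by $\mathbf K$.

**Example 3.** Let $\mathbf K$ be a function of the Laplacian of a vertex-transitive graph. Then $K_{vv}$ and $l_v$ are the arithmetic mean $A$ and the harmonic mean $H$ of the eigenvalues of $\mathbf K$. For a graph Fourier coefficient with prior variance $\kappa$, replacing a shared schedule by independent ones multiplies the averaged MSE by $\sqrt{AH}/\kappa+o(1)$. For the decreasing spectra used in [1], asynchrony thus helps at low graph frequencies and hurts at high ones.

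**Example 4.** In the uniform exclusive sampling scheme of [1], one vertex $v_0$ has no samples. Let $\mathcal W=\mathcal V\setminus\{v_0\}$ and $\boldsymbol\gamma=\mathbf K_{\mathcal W}^{-1}(K_{uv_0})_{u\in\mathcal W}$. The residual $f(v_0,t_0)-\sum_u\gamma_uf(u,t_0)$ has variance $l_{v_0}$ and is independent of $f$ on $\mathcal W\times\mathcal T$. Applying (7) to $\mathbf K_{\mathcal W}$ gives, for $t_0\neq0$,
$$\mathbb E\operatorname{var}(f(v_0,t_0)\mid\mathbf y)=l_{v_0}+\varepsilon(M_0)\Big(\sum_{u\in\mathcal W}\gamma_u^2\sqrt{K_{uu}\,l(u\mid\mathcal W\setminus\{u\})}+o(1)\Big).$$
This is an exact noise-free counterpart of the upper bound in [1, Theorem 3].

### B. The Effect of Noise

Now add i.i.d. $\mathcal N(0,\sigma^2)$ noise to the samples. Let $V_v(\sigma^2)$ and $V_v^{\rm iso}(\sigma^2)$ be the MSEs at $(v,t_0)$ of KRR-GGSP and isolated KRR, both with ridge $\sigma^2$. Suppose every schedule has $M$ points and avoids $t_0$. With $\mathcal S_v^+=\mathcal S_v\cup\{t_0\}$, assume that
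$$\prod_{s'\in\mathcal S_v^+\setminus\{s\}}|s-s'|\ge e^{-c_0M}\qquad\text{for all }v\text{ and }s\in\mathcal S_v^+.\tag{8}$$
Under uniform sampling, each product raised to the power $-1/2$ has expectation $e^{O(M)}$. By Markov's inequality and a union bound, (8) holds with probability tending to one when $c_0$ is large.

**Proposition 1.** *Under (8), there is a constant $C=C(a,c_0,\mathbf K)$ such that, for large $M$:*

*(i) $V_v(0)\le V_v(\sigma^2)\le(1+\sigma^2e^{CM}M!)\,V_v(0)$, and likewise for $V_v^{\rm iso}$;*

*(ii) $\displaystyle 0\le\frac1{\log M!}\int_0^{\log M!}\log\frac{V_v^{\rm iso}(e^{-x})}{V_v(e^{-x})}\,dx\le\frac{C}{\log M}$.*

*Proof.* See Appendix F. ∎

Hence there is a transition at $\log(1/\sigma^2)\sim M\log M$. For smaller noise, the noise-free MSE ratios persist. For most larger noise levels up to $\sigma^2=1$, on a logarithmic scale, the graph gains asymptotically nothing. The latter agrees with the prediction of [7].

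## V. Conclusion

We determined the asymptotic gain of KRR-GGSP over isolated KRR for the Gaussian time kernel and arbitrary noise-free schedules. The gain depends on three numbers per vertex, and it is shared between vertices according to the Slepian–Wolf inequalities. The results concern exact or very accurate data on a fixed interval, and we have not given convergence rates. Other analytic kernels and multidimensional time domains remain open.

## Appendix A. Preliminaries: Hardy Space and Prediction

Let $H^2\subset L^2$ be the closed span of $\{\zeta^n:n\ge0\}$. For a unimodular function $\Theta$, let $\boldsymbol\Pi_\Theta=\Theta\boldsymbol\Pi_1\bar\Theta$ be the orthogonal projection onto $\Theta H^2$. If $\Theta$ is continuous, then $\boldsymbol\Pi_\Theta-\boldsymbol\Pi_1$ is compact. Indeed, the commutator of $\boldsymbol\Pi_1$ with a trigonometric polynomial has finite rank, and $\Theta$ is a uniform limit of such polynomials.

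We use two classical results.

- **Szegő's theorem** [13]. If a measurable function $b$ lies between two positive constants, then
$$\sup_{0\ne g\in H^2}\frac{|\int g|^2}{\int|g|^2/b}=\exp\int\log b .$$
- **The Wiener–Masani formula** [14]. If a stationary vector sequence has a bounded, uniformly positive definite spectral density $\mathbf F$, then its one-step prediction error matrix has determinant $\exp\int\log\det\mathbf F$.

## Appendix B. Preliminaries: Gaussian Conditioning

Let $X_v(g)$ be a centered Gaussian family, linear in an element $g$ of a real Hilbert space, with $\operatorname{cov}(X_u(g),X_v(g'))=K_{uv}\langle g,g'\rangle$. We complexify the space when convenient. Given orthogonal projections $\mathbf Q_w$, suppose $X_w(g)$ is observed for all $w$ and all $g\in\ker\mathbf Q_w$. Put $\mathbf Q=\bigoplus_w\mathbf Q_w$ and $\mathbf J=\mathbf K^{-1}\otimes\mathbf I$.

A Schur complement is the inverse of the corresponding block of the inverse. Hence the conditional covariance of $X_u(g)$ and $X_v(g')$ is $\langle g,\mathbf C_{uv}g'\rangle$, where
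$$\mathbf C=\mathbf Q(\mathbf Q\mathbf J\mathbf Q+\mathbf I-\mathbf Q)^{-1}\mathbf Q.\tag{9}$$
In particular,
$$\langle g,\mathbf C_{vv}g\rangle=\sup_{0\ne\mathbf h\in\operatorname{im}\mathbf Q}\frac{|\langle g,h_v\rangle|^2}{\langle\mathbf h,\mathbf J\mathbf h\rangle}.\tag{10}$$

These covariances are unchanged if one isometry $\mathbf U$ is applied to all vectors and each $\mathbf Q_w$ is replaced by $\mathbf U\mathbf Q_w\mathbf U^*$. The operator inverted in (9) is bounded below by $\min(1,\|\mathbf K\|^{-1})$. Therefore *strong convergence of the $\mathbf Q_w$ implies strong convergence of $\mathbf C$*.

We apply (9) in two spaces. In $L^2$, take $x_v(n)=X_v(\zeta^n\Theta_v)$ and $\mathbf Q_w=\boldsymbol\Pi_{\Theta_w}$. This gives $\Sigma_{uv}=\langle\Theta_u,\mathbf C_{uv}\Theta_v\rangle$. Thus $\boldsymbol\Sigma$ is continuous under uniform convergence of the filters, and is unchanged when all filters are multiplied by one unimodular function.

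The second space is the reproducing kernel Hilbert space $\mathcal H$ of $k_{\mathcal T}$ on $\mathbb R$. Here $f(v,t)=X_v(k_t)$ with $k_t=k_{\mathcal T}(\cdot,t)$. Let $\mathbf Q_{\mathcal S}$ project onto the functions that vanish on $\mathcal S$, a subspace of codimension $|\mathcal S|$. Then $\mathbf Q_w=\mathbf Q_{\mathcal S_w}$ and $P_v(t)=\|\mathbf Q_{\mathcal S_v}k_t\|^2$.

For each $c\in\mathbb R$, the functions
$$e_n^c(t)=(t-c)^ne^{-(t-c)^2/2}/\sqrt{n!},\qquad n\ge0,$$
form an orthonormal basis of $\mathcal H$, by [15] and translation invariance. We connect the two spaces by the isometries
$$\mathbf U_{c,M}:\mathcal H\to L^2,\qquad e_n^c\mapsto\zeta^{n-M}.$$

## Appendix C. Proof of Theorem 1

We need two lemmas, which are proved in Appendix G. Sequence indices are suppressed. The first lemma concerns a single schedule.

**Lemma 1.** *Consider sequences of sets $\mathcal S\subset\mathcal T$ with $M=|\mathcal S|\to\infty$, centers $c\in\mathcal T$, and times $t\in\mathcal T\setminus\mathcal S$. Suppose*
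$$M^{-1/2}\sum_{s\in\mathcal S}(s-c)\to\tau\in\mathbb R,\qquad M^{-1}\sum_{s\in\mathcal S}(s-c)^2\to\nu .$$
*Let $\Theta=e^{i(2\tau\sin\theta+\nu\sin2\theta)}$, and let $\omega$ be the function (2) for $\mathcal S$. Then, in norm,*
$$\mathbf U_{c,M}\mathbf Q_{\mathcal S}\mathbf U_{c,M}^*\to\boldsymbol\Pi_\Theta,\qquad \mathbf U_{c,M}\mathbf Q_{\mathcal S}k_t/\omega(t)\to\Theta .$$

To compare several schedules, fix a vertex $v$ and put $\mathbf U=\mathbf U_{m_v,M_v}$. For $w\in\mathcal V$ and $s\in\mathcal T\setminus\mathcal S_w$, define
$$d_w=M_w-M_v,\qquad \tau_w=\sqrt{M_w}\,m_w-\sqrt{M_v}\,m_v,$$
$$\tilde\Theta_w=e^{i(d_w\theta+2\tau_w\sin\theta+\nu_w\sin2\theta)},\qquad \tilde{\mathbf Q}_w=\mathbf U\mathbf Q_{\mathcal S_w}\mathbf U^*,\qquad q_{w,s}=\frac{\mathbf U\mathbf Q_{\mathcal S_w}k_s}{\omega_w(s)}.$$
The $\tilde\Theta_w$ differ from the $\Theta_w$ by a common unimodular factor.

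Call a sequence of schedules with $M_{\min}\to\infty$ *regular* if every $\nu_w$ converges and every $w$ is of one of two types:

- *near*: $d_w$ is constant and $\tau_w$ converges;
- *far*: $\Delta_{vw}\to\infty$ and $(d_w,\tau_w)/\Delta_{vw}$ converges, necessarily to some $(d_w^*,\tau_w^*)\ne(0,0)$.

Every sequence with $M_{\min}\to\infty$ has a regular subsequence, and $v$ itself is near.

**Lemma 2.** *If $w$ is far along a regular sequence, then $\tilde{\mathbf Q}_w$ and $\boldsymbol\Pi_{\tilde\Theta_w}$ both converge strongly to multiplication by the indicator of $\{d_w^*+2\tau_w^*\cos\theta<0\}$. Moreover, $\tilde\Theta_w$ and $q_{w,s}$ converge weakly to zero, for any sequence of times $s$.*

*Proof of Theorem 1.* Both sides of (4) vanish if $s\in\mathcal S_u$ or $t\in\mathcal S_v$, so we exclude these cases. If uniformity failed, it would fail along a regular sequence with $u,v$ fixed and $s,t$ varying. It suffices to consider such sequences.

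Let $w$ be near. Then
$$\sqrt{M_w}\,(m_w-m_v)=\tau_w-m_v\big(\sqrt{M_w}-\sqrt{M_v}\big)=\tau_w+o(1).$$
Thus Lemma 1 applies to $\mathcal S_w$ with $c=m_v$, $\tau=\lim\tau_w$ and $\nu=\lim\nu_w$. Since $\mathbf U=\zeta^{d_w}\mathbf U_{m_v,M_w}$, the projections $\tilde{\mathbf Q}_w$ and $\boldsymbol\Pi_{\tilde\Theta_w}$ have the same norm limit. So do the vectors $q_{w,s}$ and $\tilde\Theta_w$. Taking $w=v$ gives $P_v(t)/\omega_v(t)^2=\|q_{v,t}\|^2\to1$.

Let $\mathbf C$ and $\mathbf C'$ be the operators (9) built from $(\tilde{\mathbf Q}_w)$ and $(\boldsymbol\Pi_{\tilde\Theta_w})$, respectively. By the preceding paragraph and Lemma 2, they have the same strong limit. By Appendix B,
$$\frac{\operatorname{cov}(f(u,s),f(v,t)\mid\mathbf y)}{\omega_u(s)\omega_v(t)}=\langle q_{u,s},\mathbf C_{uv}q_{v,t}\rangle,\qquad \Sigma_{uv}=\langle\tilde\Theta_u,\mathbf C'_{uv}\tilde\Theta_v\rangle .$$
The right-hand vectors in the two inner products have the same norm limit. The left-hand vectors are bounded and have the same weak limit, whether $u$ is near or far. Hence the inner products have the same limit, which proves (4). ∎

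## Appendix D. Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Under the stated conditions, $\Theta_w/\Theta_v\to1$ uniformly, so $\boldsymbol\Sigma\to\mathbf K$.

Conversely, suppose $\Sigma_{vv}\to K_{vv}$ for all $v$, and take $w\neq v$ with $K_{vw}\ne0$. Predicting $x_v(0)$ from the past of the white sequence $x_w$ alone gives
$$K_{vv}-\Sigma_{vv}\ge\frac{K_{vw}^2}{K_{ww}}\sum_{n<0}|\langle\zeta^n,\Theta_v/\Theta_w\rangle|^2 .$$
Exchanging $v$ and $w$ controls the terms with $n>0$. By Parseval's identity, $|\langle\tilde\Theta_w,\tilde\Theta_v\rangle|\to1$.

By Lemma 2, $w$ cannot be far along any regular subsequence. So $w$ is near, and $\tilde\Theta_w/\tilde\Theta_v$ converges uniformly to a unimodular function whose mean has modulus one. This function is constant. Differentiating its phase shows that $d_w$, $\tau_w$ and $\nu_w-\nu_v$ tend to zero. Irreducibility extends the conclusion to all pairs. ∎

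*Proof of Theorem 2.* It suffices to consider a regular sequence in which every $w\ne v$ is far. For almost every $\theta$, the set $\mathcal O_v(\theta)$ eventually equals
$$\mathcal O(\theta)=\{w\neq v:d_w^*+2\tau_w^*\cos\theta>0\}.$$
By dominated convergence, the integral term in (5) tends to $\int\log l(v\mid\mathcal O(\theta))$.

Let $\Theta=\lim\tilde\Theta_v$. By Appendix C, $R_v$ tends to the supremum (10) with $g=\Theta$ and the limiting projections. Thus $h_v=\Theta h$ with $h\in H^2$. For $w\ne v$, the only constraint is that $h_w$ vanishes wherever $w\in\mathcal O(\theta)$.

We minimize the denominator of (10) pointwise in $\theta$. If the coordinates of $\mathbf h$ in a set $\mathcal A$ are prescribed, the minimum of $\mathbf h^*\mathbf K^{-1}\mathbf h$ is $\mathbf h_{\mathcal A}^*\mathbf K_{\mathcal A}^{-1}\mathbf h_{\mathcal A}$. For $\mathcal A=\mathcal O(\theta)\cup\{v\}$, this equals $|h|^2/l(v\mid\mathcal O(\theta))$. The minimizer is a bounded measurable multiple of $h_v$, so it is admissible. By Szegő's theorem,
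$$\lim R_v=\sup_{0\ne h\in H^2}\frac{|\int h|^2}{\int|h|^2/l(v\mid\mathcal O(\theta))}=\exp\int\log l(v\mid\mathcal O(\theta)).\qquad∎$$

## Appendix E. Proof of Theorem 3

The spectral density of $\mathbf x$ is $\mathbf K$ conjugated by a diagonal unitary matrix. The Wiener–Masani formula gives $\det\boldsymbol\Sigma=\det\mathbf K$.

*Necessity.* Condition additionally on the entire sequences $x_w$ for $w\notin\mathcal U$. This can only decrease $\boldsymbol\Sigma_{\mathcal U}$. Since $(\zeta^n\Theta_w)_{n\in\mathbb Z}$ is a basis of $L^2$, it reveals these $X_w$ completely. What remains is the same prediction problem on $\mathcal U$, with $\mathbf K$ replaced by its Schur complement. By Hadamard's inequality and the determinant identity just proved,
$$\prod_{v\in\mathcal U}\Sigma_{vv}\ge\det\boldsymbol\Sigma_{\mathcal U}\ge\frac{\det\mathbf K}{\det\mathbf K_{\mathcal V\setminus\mathcal U}}.$$
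Theorem 1 now gives (6).

*Sufficiency.* The function $\mathcal U\mapsto\log\det\mathbf K_{\mathcal U}$ is submodular. Its base polytope $\mathcal B$ consists of the solutions of (6) with equality for $\mathcal U=\mathcal V$. We use two standard facts [16]. First, every solution of (6) dominates a point of $\mathcal B$ coordinatewise, so we may assume $\mathbf r\in\mathcal B$. Second, Edmonds' greedy rule evaluates the support function of $\mathcal B$ at any $\mathbf z$ with distinct entries:
$$\phi(\mathbf z):=\max_{\mathbf b\in\mathcal B}\mathbf b^{\top}\mathbf z=\sum_vz_v\log l(v\mid\{w:z_w>z_v\}).$$

Fix $\mathbf c\in(-a,a)^N$ with distinct entries. For $\mathbf p\in\mathbb R^N$, choose schedules with $m_v=c_v$ and $M_v=\lfloor M+p_v\sqrt M\rfloor$. As $M\to\infty$, all separations diverge, and $(\eta_v(\theta)-M)/\sqrt M\to p_v+2c_v\cos\theta$. These limits are distinct for all but finitely many $\theta$. By Theorem 2,
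$$(\log R_v)_v\to\mathbf b(\mathbf p):=\frac1\pi\int_0^\pi\nabla\phi(\mathbf p+2\mathbf c\cos\theta)\,d\theta .$$

Consider
$$\Phi(\mathbf p)=\frac1\pi\int_0^\pi\phi(\mathbf p+2\mathbf c\cos\theta)\,d\theta-\mathbf r^\top\mathbf p .$$
We have $\Phi\ge0$, because $\phi(\mathbf z)\ge\mathbf r^\top\mathbf z$ and $\cos\theta$ integrates to zero. Since $\phi$ is Lipschitz, dominated convergence gives $\nabla\Phi(\mathbf p)=\mathbf b(\mathbf p)-\mathbf r$.

For $\delta>0$, let $\mathbf p_\delta$ minimize $\Phi(\mathbf p)+\delta\|\mathbf p\|^2$. Then $\delta\|\mathbf p_\delta\|^2\le\Phi(0)$, so
$$\|\mathbf b(\mathbf p_\delta)-\mathbf r\|=2\delta\|\mathbf p_\delta\|\le2\sqrt{\delta\Phi(0)} .$$
Letting $\delta\to0$ sufficiently slowly with $M$ attains $\mathbf r$, with $M_u/M_v\to1$. ∎

## Appendix F. Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* The variables $\sqrt{M_0}\,m_v$ converge jointly in distribution to the $Z_v$, and $\nu_v\to a^2/3$ in probability. Remove the common factor $e^{i(M_0\theta+(a^2/3)\sin2\theta)}$ from the filters. Part (i) then follows from Theorem 1 and the continuity of $\boldsymbol\Sigma$.

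For (ii), let $s$ be uniform on $\mathcal T$ and put $\mu=\mathbb E(t_0-s)^2=t_0^2+a^2/3$. Let $\tilde{\mathbb E}$ denote expectation when the times of vertex $v$ are i.i.d. with density proportional to $(t_0-s)^2$, and the other schedules are unchanged. This density has mean $\tilde m$. By (2),
$$\mathbb E\operatorname{var}(f(v,t_0)\mid\mathbf y)=\frac{\mu^{M_0}}{M_0!}\,\tilde{\mathbb E}\Big[e^{-(t_0-m_v)^2}\,\frac{P_v(t_0)}{\omega_v(t_0)^2}\,R_v(t_0)\Big].$$
The integrand is uniformly bounded for large $M_0$, by Theorem 1 and (1).

Under the new law, $m_v\to\tilde m$ and $m_w\to0$ for $w\ne v$, in probability. If $t_0\ne0$, then $\tilde m\ne0$, so all $\Delta_{vw}$ with $w\neq v$ diverge in probability. With probability tending to one, $\mathcal O_v(\theta)$ equals $\mathcal V\setminus\{v\}$ on one half of $(0,\pi)$ and is empty on the other. Theorem 2 gives $R_v\to\sqrt{K_{vv}l_v}$ in probability. Bounded convergence yields the diagonal of (7). Omitting the factor $R_v$ yields the statement about $\mathbb EP_v(t_0)$.

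For $u\ne v$, (4) and independence bound the expected absolute covariance by a constant times $(\mathbb E|t_0-s|)^{2M_0}/M_0!$. This is $o(\varepsilon(M_0))$, since $(\mathbb E|t_0-s|)^2<\mu$. ∎

*Proof of Proposition 1.* Let $\boldsymbol\Gamma_v$ be the Gram matrix of $k_{\mathcal T}$ on $\mathcal S_v^+$. Each diagonal entry of $\boldsymbol\Gamma_v^{-1}$ is the reciprocal of the conditional variance at one point given the other $M$. By Theorem 1 and (8), it is at most $2e^{4a^2+2c_0M}M!$. Taking traces gives $\boldsymbol\Gamma_v\succeq\lambda\mathbf I$ for all $v$, with $1/\lambda=e^{O(M)}M!$.

Let $\kappa_0$ be the least eigenvalue of $\mathbf K$. The covariance matrix $\boldsymbol\Gamma$ of $f$ on $\bigcup_v\{v\}\times\mathcal S_v^+$ satisfies
$$\boldsymbol\Gamma\succeq\kappa_0\bigoplus_v\boldsymbol\Gamma_v\succeq\kappa_0\lambda\mathbf I.$$
Adding noise replaces it by a matrix between $\boldsymbol\Gamma$ and $(1+\sigma^2/(\kappa_0\lambda))\boldsymbol\Gamma$. Conditional variances are monotone and homogeneous in the joint covariance, which proves (i).

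For (ii), let $g(\kappa)$ be the posterior variance at $t_0$ for the scalar kernel $\kappa k_{\mathcal T}$, sampled on $\mathcal S_v$ with unit noise. This function is increasing, and
$$(1/\kappa+M)^{-1}\le g(\kappa)\le(\kappa+1/\lambda)P_v(t_0).\tag{11}$$
The lower bound holds because $g(\kappa)=\langle k_{t_0},(\kappa^{-1}\mathbf I+\sum_{s\in\mathcal S_v}k_sk_s^*)^{-1}k_{t_0}\rangle$ and all $k_s$ have unit norm. The upper bound follows as in (i).

We have $V_v^{\rm iso}(\sigma^2)=\sigma^2g(K_{vv}/\sigma^2)\ge V_v(\sigma^2)$. Revealing the other vertices gives $V_v(\sigma^2)\ge\sigma^2g(l_v/\sigma^2)$. The integral in (ii) is therefore nonnegative and at most
$$\int_0^{\log M!}\big[\log g(K_{vv}e^x)-\log g(l_ve^x)\big]dx\le\log\frac{K_{vv}}{l_v}\cdot\log\frac{g(K_{vv}M!)}{g(l_v)} .$$
Here we cancelled the overlap of the two shifted integrals and used monotonicity. By (11) and $P_v(t_0)\le2(2a)^{2M}/M!$, the right side is $O(M)$. Dividing by $\log M!$ proves (ii). ∎

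## Appendix G. Proof of Lemmas for Theorem 1

*Proof of Lemma 1.* We write the functions vanishing on $\mathcal S$ as the graph of an operator on $H^2$, a description of subspaces borrowed from [17]. Let
$$h_M(z)=\prod_{s\in\mathcal S}\Big(1-\frac{(s-c)z}{\sqrt M}\Big)=\sum_{j\ge0}\alpha_jz^j,\qquad \frac1{h_M(z)}=\sum_{j\ge0}\beta_jz^j .$$
On $|z|\le2$, the terms of order three and higher in $\log h_M$ total $O(M^{-1/2})$. Hence $h_M^{\pm1}\to h^{\pm1}$ uniformly there, where $h(z)=e^{-\tau z-\nu z^2/2}$. By Cauchy's estimates, the coefficients converge to those of $h^{\pm1}$, and $|\alpha_j|,|\beta_j|\le C2^{-j}$ for large $M$.

Since the two series are reciprocal, for each $k\ge0$,
$$h_M(1/x)\sum_{n=0}^k\beta_{k-n}x^n=x^k+\sum_{j=1}^Mb_{jk}x^{-j},\qquad b_{jk}=\sum_{n=0}^k\alpha_{j+n}\beta_{k-n}.\tag{12}$$
Substitute $x=(t'-c)/\sqrt M$ and multiply by $x^Me^{-(t'-c)^2/2}$. The resulting function of $t'$ vanishes on $\mathcal S$. After normalization it equals
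$$g_k=e^c_{M+k}+\sum_{j=1}^MB_{jk}e^c_{M-j},\qquad B_{jk}=b_{jk}\sqrt{\frac{M^{j+k}(M-j)!}{(M+k)!}} .$$

The square root tends to $1$ for fixed $j,k$. It is at most $e^{j/2}$, because $(M+k)!\ge M^kM!$ and $M!/(M-j)!\ge(M/e)^j$. Thus
$$|B_{jk}|\le C^2(k+1)2^{-k}(\sqrt e/2)^j,$$
and this bound is square summable over $j$ and $k$. Define $\mathbf B:H^2\to(H^2)^\perp$ by $\mathbf B\zeta^k=\sum_{j=1}^MB_{jk}\zeta^{-j}$. By dominated convergence, $\mathbf B$ converges in Hilbert–Schmidt norm to some $\mathbf B_\infty$.

The graph $\{g+\mathbf Bg:g\in H^2\}$ is the closed span of the $\mathbf U_{c,M}g_k$. It is contained in $\mathbf U_{c,M}\operatorname{im}\mathbf Q_{\mathcal S}$. Both spaces have codimension $M$ in $\mathbf U_{c,M}\mathcal H$, so they are equal. The projection onto the graph is
$$(\mathbf I+\mathbf B)(\mathbf I+\mathbf B^*\mathbf B)^{-1}(\mathbf I+\mathbf B)^*,$$
which is norm continuous in $\mathbf B$.

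By the limit of (12), the graph of $\mathbf B_\infty$ is the closure of $h(\bar\zeta)$ times the polynomials in $\zeta$, namely $h(\bar\zeta)H^2$. Since $h(\zeta)H^2=H^2$ and $h(\bar\zeta)/h(\zeta)=\Theta$, this space is $\Theta H^2$. The first claim follows.

For the second claim, note that $\mathcal S\cup\{t\}$ satisfies the hypotheses with the same $\tau$ and $\nu$, and that $\mathbf U_{c,M}=\zeta\mathbf U_{c,M+1}$. Hence, in norm,
$$\mathbf E:=\mathbf U_{c,M}(\mathbf Q_{\mathcal S}-\mathbf Q_{\mathcal S\cup\{t\}})\mathbf U_{c,M}^*\to\boldsymbol\Pi_\Theta-\boldsymbol\Pi_{\zeta\Theta}.$$
The limit projects onto the line through $\Theta$, while $\mathbf E$ projects onto the line through
$$q=\mathbf U_{c,M}\mathbf Q_{\mathcal S}k_t/g_0(t).$$

Let $p=\mathbf U_{c,M}g_0$. The reproducing property gives $\langle q,p\rangle=1$, so $q=\mathbf Ep/\|\mathbf Ep\|^2$. Now $p\to h(\bar\zeta)$, and $\int\bar\Theta\,h(\bar\zeta)=\int h(\zeta)=1$. Therefore $\mathbf Ep\to\Theta$ and $q\to\Theta$.

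Finally, $g_0(t)=e^{-(t-c)^2/2}\prod_{s\in\mathcal S}(t-s)/\sqrt{M!}$. The mean of $\mathcal S$ is $c+o(1)$, so $g_0(t)/\omega(t)\to1$. ∎

The proof of Lemma 2 uses a standard consequence of strong resolvent convergence.

**Lemma 3.** *Let $p$ be a bounded real measurable function on the circle that is nonzero almost everywhere. Consider a sequence of self-adjoint operators $\mathbf T$ on $L^2$ whose domains contain every $\zeta^j$, with $\mathbf T\zeta^j\to p\zeta^j$ for each $j$. Then:*

*(i) $1_{[0,\infty)}(\mathbf T)$ converges strongly to multiplication by $1_{\{p>0\}}$;*

*(ii) every bounded sequence $g$ with $\mathbf Tg\to0$ converges weakly to zero.*

*Proof.* For each trigonometric polynomial $b$,
$$(\mathbf T\pm i)^{-1}(p\pm i)b-b=(\mathbf T\pm i)^{-1}(p-\mathbf T)b\to0 .$$
The functions $(p\pm i)b$ are dense, so $\mathbf T\to p$ in the strong resolvent sense. Hence $\chi(\mathbf T)\to\chi(p)$ strongly for every bounded continuous $\chi$ [18, Theorem VIII.20]. Since $p\ne0$ almost everywhere, bounding $1_{[0,\infty)}$ above and below by such functions gives weak convergence in (i). Weak convergence of projections to a projection is strong.

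For (ii), $\langle g,pb\rangle=\langle\mathbf Tg,b\rangle+o(1)\to0$, and the functions $pb$ are dense. ∎

*Proof of Lemma 2.* Write $\Delta=\Delta_{vw}$ and $p=-(d_w^*+2\tau_w^*\cos\theta)$. The operator
$$\Delta^{-1}\big(-i\partial_\theta-d_w-2\tau_w\cos\theta-2\nu_w\cos2\theta\big)$$
has the eigenbasis $\zeta^n\tilde\Theta_w$, with eigenvalues $n/\Delta$, and satisfies the hypothesis of Lemma 3. This proves the claims about $\boldsymbol\Pi_{\tilde\Theta_w}$ and $\tilde\Theta_w$.

For the other claims, let $\mathbf N$ be the self-adjoint operator on $\mathcal H$ with $\mathbf Ne_n^{m_w}=ne_n^{m_w}$. By termwise differentiation it acts as $(t-m_w)(\partial_t+t-m_w)$. By uniqueness of Taylor coefficients, its domain contains every element of $\mathcal H$ that this expression maps into $\mathcal H$. With $\delta=m_w-m_v$, direct computation gives
$$\mathbf Ne_n^{m_v}=(n+\delta^2)e_n^{m_v}-\delta\sqrt{n+1}\,e_{n+1}^{m_v}-\delta\sqrt n\,e_{n-1}^{m_v}.\tag{13}$$

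Let $\mathbf T=\Delta^{-1}\mathbf U(\mathbf N-M_w)\mathbf U^*$ on $\mathbf U\mathcal H$, and $\mathbf T=-\mathbf I$ on its orthogonal complement. We have $|\delta|\le2a$ and
$$\big|\tau_w-\delta\sqrt{M_v}\big|=|m_w|\,\big|\sqrt{M_w}-\sqrt{M_v}\big|\le a|d_w|/\sqrt{M_v}=o(\Delta).$$
Taking $n=M_v+j$ in (13) therefore gives $\mathbf T\zeta^j\to p\zeta^j$, so Lemma 3 applies.

Put $\mathbf U'=\mathbf U_{m_w,M_w}$ and $\mathbf W=\mathbf U\mathbf U'^*$, a contraction. For fixed $j$, the vector $\mathbf W\zeta^j=\mathbf Ue^{m_w}_{M_w+j}$ is eventually an eigenvector of $\mathbf T$, with eigenvalue $j/\Delta\to0$. By Lemma 3(ii), $\mathbf W\to0$ weakly, and hence $\mathbf W^*\to0$ weakly. Since $1_{[0,\infty)}(\mathbf T)=\mathbf W\boldsymbol\Pi_1\mathbf W^*$,
$$\tilde{\mathbf Q}_w=1_{[0,\infty)}(\mathbf T)+\mathbf W\big(\mathbf U'\mathbf Q_{\mathcal S_w}\mathbf U'^*-\boldsymbol\Pi_1\big)\mathbf W^* .$$

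By Lemma 1 with $c=m_w$ and Appendix A, the operator in parentheses converges in norm to a compact operator. Compact operators turn weak convergence into norm convergence, so the last term tends to zero strongly. Lemma 3(i) now gives the limit of $\tilde{\mathbf Q}_w$.

Finally, $q_{w,s}=\mathbf W\big(\mathbf U'\mathbf Q_{\mathcal S_w}k_s/\omega_w(s)\big)$. The vector in parentheses converges in norm by Lemma 1, so $q_{w,s}\to0$ weakly. ∎
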